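\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.2cm,top=2.5cm,bottom=3.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cond}[thm]{Condition}

\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\LL{{\mathcal L}}
\def\B{{\mathcal B}}
\def\CC{{\mathcal C}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}

\title{Resetting boundaries with costly control: sharp large-penalty asymptotics and a critical penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a Brownian motion in a smooth bounded domain of $\R^d$ that earns a Lipschitz reward and is steered by a drift $u$ at running cost $|u|^q/q$, where $q>1$. On hitting the boundary it pays a penalty of level $P$ and is reset into a fixed compact set, with a law that depends on the exit point in a Lipschitz way. We determine how much long-run reward is gained by tolerating such failures instead of prohibiting them.

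As $P\to\infty$, the gain is asymptotic to a constant times $P^{-1/(q-2)}$ if $q>2$, and to a constant times $e^{-P}$ if $q=2$. We identify the constants, as well as the frequency and location of failures under every asymptotically optimal family of controls. If $q<2$, the gain vanishes exactly when $P$ is at least a finite critical value $P_c$. We describe the gain just below $P_c$ by a boundary integral. Under a non-degeneracy assumption, the critical exponent is $\frac1{2-q}+\frac{d-1}2$.
\end{abstract}

\section{Introduction}

A diffusion that is sent back into its domain whenever it touches the boundary models a system that is repaired after each failure. The ergodic theory of such processes was developed in \cite{GK02} and \cite{BP09}. De Bruyne, Randon-Furling and Redner \cite{DRR21} added a running reward and a penalty per failure, and asked how such a system should be operated. Nikitin \cite{N26} treated this question on an interval as a pathwise ergodic control problem, using a Hamilton--Jacobi--Bellman (HJB) equation with non-local boundary conditions.

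The last result of \cite{N26} concerns the regime in which failures are forbidden, introduced there as the formal limit of large penalties. The drift is free of charge in that result, so the optimal value is the essential supremum of the reward. Once steering has a price, forbidding failures leads to the state-constraint problem of Lasry and Lions \cite{LL89}. Its one-dimensional quadratic case is the adaptive pursuit problem of Lifshits and Setterqvist \cite{LS15}. It is then natural to ask what complete safety costs compared with tolerating rare, expensive failures, and whether a finite penalty can enforce it.

We answer these questions for power costs $|u|^q/q$, $q>1$, in smooth bounded domains of any dimension, for Lipschitz data and reset laws supported in a fixed compact set. One principle covers all exponents: to leading order, a finite penalty acts like moving a forbidden boundary outward by an explicit depth $\delta_P(\xi)$.

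Our results are the following. First, for $q\ge2$ we find the exact asymptotics of the gain over the best safe control. It is polynomial in the penalty for $q>2$ and exponential for $q=2$. Second, for $q<2$ we identify the finite penalty at which complete safety becomes optimal. Third, we determine the behavior of the gain below this threshold. When the weakest points of the boundary are non-degenerate, the order of the transition is $\frac1{2-q}+\frac{d-1}2$, and so depends on the dimension. Finally, we show that asymptotic optimality determines the failure rate for $q\ge2$ and in the non-degenerate case, and the distribution of the failure points for $q\ge2$.

The closest analytic results concern the Dirichlet problem for viscous Hamilton--Jacobi equations. The existence of a threshold for $q<2$ reflects the loss of boundary conditions for superquadratic Hamiltonians, see \cite{BD04} and \cite{TT10}. Normal shifts of the state-constraint solution were used as barriers in \cite{BPT10}, to bound large-time corrections in the subquadratic case, and we borrow that idea. To reach exact constants, we match such a shift with a single-layer potential of the optimal safe diffusion. The matching remains accurate when failures are confined to a shrinking part of the boundary. To our knowledge, the resulting asymptotic formulas and the critical exponent are new.

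Section \ref{s:pre} recalls the state-constraint problem, and Section \ref{s:model} defines the controlled process. The results are stated in Section \ref{s:main}. Section \ref{s:safe} analyzes the safe diffusion near the boundary. Section \ref{s:bar} contains the verification lemma and the barriers. The proofs are completed in Section \ref{s:proofs}.

\section{Preliminaries} \label{s:pre}

Let $d\ge1$, and let $D\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary. Denote by $n(\xi)$ the inward unit normal and by $S$ the surface measure on $\partial D$ (the counting measure if $d=1$). Fix $\rho\in C^\infty(\overline D)$ that is positive in $D$ and equals the distance to $\partial D$ near $\partial D$. The {\it collar} is $\CC:=\{x\in D \mid \rho(x)<\rho_0\}$, where $\rho_0>0$ is small and may be decreased finitely many times. The letters $c,C$ denote positive constants that may change from line to line.

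Let $f:\R^d\to\R$ be Lipschitz, let $q>1$, and put
\[
p:=\frac q{q-1},\qquad H(z):=\frac{|z|^p}p,\qquad c_q:=\Big(\frac q2\Big)^{q-1}.
\]
We use the following known result. See \cite{LL89} for $q\ge2$ and for the gradient bound, and \cite{LL89,TT10} for $q<2$.

\begin{thm} \label{t:LL}
There are a unique $\alpha_\infty\in\R$ and a function $U\in C^2(D)$, unique up to an additive constant, such that
\begin{equation} \label{e:U}
\F[U]:=\tfrac12\Delta U-H(\nabla U)-f+\alpha_\infty=0\quad\text{in }D
\end{equation}
and the following holds. If $q\ge2$, then $U\to+\infty$ at $\partial D$. If $q<2$, then $U\in C(\overline D)$ and $-\F[U]\ge0$ on $\overline D$ in the viscosity sense. In both cases $|\nabla U|\le C\rho^{1-q}$.
\end{thm}

The operator $\F$ is concave. For $q=2$ we take $U=-\log\phi$, where $\phi>0$ is the principal Dirichlet eigenfunction of $\frac12\Delta+f$, normalized by $\int_D\phi^2=1$. Define
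\[
b:=-|\nabla U|^{p-2}\nabla U,\qquad \LL:=\tfrac12\Delta+b\cdot\nabla .
\]
The one-dimensional boundary profile is
\[
\psi(t):=\frac{c_q}{q-2}\,t^{2-q}\quad(q\ne2),\qquad \psi(t):=-\log t\quad(q=2).
\]
It satisfies $\psi'(t)=-c_qt^{1-q}$ and $\frac12\psi''=H(\psi')$.

\section{Controlled diffusions with resetting boundaries and costly drift} \label{s:model}

Let $\{\nu_\xi\mid\xi\in\partial D\}$ be a Borel family of probability distributions on $D$, and write $\nu_\xi v:=\int v\dd\nu_\xi$. An {\it admissible control} consists of a probability space with a filtration $(\mathcal G_t)$, a $d$-dimensional $(\mathcal G_t)$-Brownian motion $W$, a progressively measurable $\R^d$-valued process $u$ with $\int_0^T|u|^q\dd t<\infty$ a.s.\ for all $T$, and an adapted c\`adl\`ag process $Z$ in $D$, started at a fixed point, such that
\[
\mathrm dZ(t)=u(t)\dd t+\mathrm dW(t)
\]
between the successive times $T_1<T_2<\dots$ at which $E_k:=Z(T_k-)\in\partial D$. Given $\mathcal G_{T_k-}$, the new position $Z(T_k)$ has law $\nu_{E_k}$. We call the times $T_k$ {\it failures}, and we require their number $n_T$ up to time $T$ to be finite a.s. A control is {\it safe} if a.s.\ there are no failures. It is {\it stationary Markov} if $u(t)=\beta(Z(t))$ for a Borel function $\beta$.

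\subsection{The optimization problem}

For a bounded Borel penalty $\Pi:\partial D\to\R$, put
\[
R_T(u,\Pi):=\int_0^T\Big(f(Z(t))-\frac{|u(t)|^q}q\Big)\dd t-\sum_{k\le n_T}\Pi(E_k).
\]
Let $J^+(u,\Pi)$ and $J^-(u,\Pi)$ be the upper and lower limits of $R_T/T$ as $T\to\infty$. Following \cite{N26}, we optimize pathwise:
\[
\alpha(\Pi):=\inf\{a \mid J^+(u,\Pi)\le a\text{ a.s., for every admissible control }u\}.
\]
This value is non-increasing in $\Pi$. Put $\B v(\xi):=v(\xi)-\nu_\xi v$. With $v$ equal to minus the relative value function, the analogue of the HJB equation of \cite{N26} is $\F[v]=\alpha_\infty-\alpha$ in $D$, $\B v=\Pi$ on $\partial D$. We will only use its sub- and supersolutions.

\section{Main results} \label{s:main}

\subsection{Standing assumptions}

The domain $D$ and the reward $f$ are always as in Section \ref{s:pre}, and the following is assumed throughout.

\begin{cond} \label{cond}
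All $\nu_\xi$ are supported in one compact set $K\subset D$, and $\xi\mapsto\nu_\xi$ is Lipschitz in the Kantorovich distance. The penalty of level $P$ is
\[
\Pi_P:=Ph\quad\text{if }q>2,\qquad \Pi_P:=P+h\quad\text{if }q\le2,
\]
where $h\in C(\partial D)$ is fixed. It is positive if $q>2$ and Lipschitz if $q<2$.
\end{cond}

Constant penalties correspond to $h=1$ and $h=0$, respectively. We write $\alpha_P:=\alpha(\Pi_P)$, and we choose $\rho_0$ so that $K\cap\CC=\varnothing$.

\subsection{The infinite-penalty regime}

The first theorem introduces the boundary weight that appears in all our formulas.

\begin{thm} \label{t:safe}
The stationary Markov control $b$ is safe and satisfies $J^\pm=\alpha_\infty$ a.s. Every safe control satisfies $J^+\le\alpha_\infty$ a.s. The diffusion with generator $\LL$ has a unique stationary density $m$, and the limit
\[
\omega(\xi):=\lim_{t\downarrow0}t^{-q}\,m(\xi+tn(\xi))
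\]
exists uniformly on $\partial D$ and is continuous and positive.
\end{thm}

The control interpretation of $\alpha_\infty$ goes back to \cite{LL89}, and two-sided bounds $m\asymp\rho^q$ for $q\ge2$ appear in \cite{PR24}. For $\delta:\partial D\to\R_{\ge0}$, define
\begin{equation} \label{def:I}
I(\delta):=\frac{q-1}2\,c_q\int_{\partial D}\delta\,\omega\dd S .
\end{equation}
This is the first-order gain from moving the boundary outward by $\delta$, as the next statement shows. For $q=2$ it is Hadamard's classical formula.

\begin{thm} \label{t:had}
Let $g\in C^\infty(\partial D)$ be positive, and let $D_t\supset D$ be the domain bounded by $\{\xi-tg(\xi)n(\xi)\mid\xi\in\partial D\}$. Then $\alpha_\infty(D_t)=\alpha_\infty+tI(g)+o(t)$ as $t\downarrow0$.
\end{thm}

\subsection{Large penalties for $q\ge2$}

\begin{thm} \label{t:large}
Let $q\ge2$, and define
\[
\delta_P(\xi):=\Big(\frac{c_q}{(q-2)Ph(\xi)}\Big)^{\frac1{q-2}}\quad(q>2),\qquad
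\delta_P(\xi):=\frac{\exp\big(-P-h(\xi)+\nu_\xi\log\phi\big)}{\partial_n\phi(\xi)}\quad(q=2).
\]
Then
\[
\alpha_P-\alpha_\infty=(1+o(1))\,I(\delta_P),\qquad P\to\infty .
\]
Moreover, there are stationary Markov controls $u_P$ with $J^-(u_P,\Pi_P)\ge\alpha_\infty+(1-o(1))I(\delta_P)$ a.s.
\end{thm}

Here and below, the $o(\cdot)$ terms in $P$ are deterministic. By monotonicity, $\alpha_P>\alpha_\infty$ for every $P$, so for $q\ge2$ no finite penalty makes a safe control optimal. For $q>2$ the leading term does not depend on the reset laws. For $q=2$ it does: we have $m=\phi^2$ and $\omega=(\partial_n\phi)^2$, whence
\begin{equation} \label{e:quad}
\alpha_P-\alpha_\infty\sim\frac{e^{-P}}2\int_{\partial D}\exp\big(\nu_\xi\log\phi-h(\xi)\big)\,\partial_n\phi(\xi)\dd S(\xi).
\end{equation}

\subsection{The critical penalty for $q<2$}

For $q<2$, the function $U$ is bounded. Put
\[
\Theta(\xi):=U(\xi)-\nu_\xi U-h(\xi),\qquad P_c:=\max_{\partial D}\Theta,\qquad
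\delta_P:=\Big(\frac{2-q}{c_q}\,(\Theta-P)_+\Big)^{\frac1{2-q}}.
\]

\begin{thm} \label{t:crit}
Let $1<q<2$. If $P\ge P_c$, then $\alpha_P=\alpha_\infty$, and the safe control $b$ is optimal among all admissible controls. If $P<P_c$, then $\alpha_P>\alpha_\infty$. For each $\tau\in(0,1)$ and all sufficiently small $\eps:=P_c-P>0$,
\begin{equation} \label{e:crit}
I(\delta_{P+\tau\eps})\le\alpha_P-\alpha_\infty\le I(\delta_{P-\tau\eps}),
\end{equation}
and some stationary Markov control satisfies $J^-(u,\Pi_P)\ge\alpha_\infty+I(\delta_{P+\tau\eps})$ a.s.
\end{thm}

\begin{cor} \label{c:exp}
Let $1<q<2$. Suppose that $\Theta$ attains its maximum at finitely many points $\xi_j$, and that $\Theta=P_c-\frac12A_jz\cdot z+o(|z|^2)$ in orthonormal tangent coordinates $z$ at $\xi_j$, with $A_j$ positive definite. Put $\mu:=\frac1{2-q}$ and $\kappa:=\mu+\frac{d-1}2$. Then
\[
\alpha_P-\alpha_\infty\sim C_*(P_c-P)^{\kappa},\qquad P\uparrow P_c,
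\]
where
\[
C_*=\frac{q-1}2\,c_q\Big(\frac{2-q}{c_q}\Big)^{\mu}\,\frac{(2\pi)^{(d-1)/2}\,\Gamma(\mu+1)}{\Gamma(\kappa+1)}\sum_j\frac{\omega(\xi_j)}{\sqrt{\det A_j}} .
\]
For $d=1$ the hypothesis always holds, with $\det A_j:=1$.
\end{cor}

\subsection{Frequency and location of failures}

Call a family of admissible controls $u_P$ {\it asymptotically optimal} if
\[
J^-(u_P,\Pi_P)\ge\alpha_P-o(\alpha_P-\alpha_\infty)\quad\text{a.s.},
\]
as $P\to\infty$ for $q\ge2$, or as $P\uparrow P_c$ for $q<2$. By the preceding results, such families exist in both cases of the next theorem.

\begin{thm} \label{t:fail}
Let $u_P$ be asymptotically optimal. If $q\ge2$ and $g\in C(\partial D)$, then a.s.\ the upper and lower limits of $T^{-1}\sum_{k\le n_T}g(E_k)$ as $T\to\infty$ are both of the form
\[
\frac{q-1}2\int_{\partial D}g\,\delta_P^{\,q-1}\omega\dd S+o\big(\max\delta_P^{\,q-1}\big),\qquad P\to\infty .
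\]
Under the assumptions of Corollary \ref{c:exp}, the upper and lower limits of $n_T/T$ are a.s.\ both of the form $(1+o(1))\,\kappa\,C_*(P_c-P)^{\kappa-1}$ as $P\uparrow P_c$.
\end{thm}

Thus the failure rate has order $P^{-(q-1)/(q-2)}$ for $q>2$ and order $e^{-P}$ for $q=2$.

\begin{rem}
Apart from the case $q<2$, $P\ge P_c$, we make no claim about the existence of an exactly optimal control for a fixed penalty.
\end{rem}

\subsection{Examples}

\begin{example}
Let $D=(-1,1)$, $f=0$, $q=2$, $h=0$, and reset to the origin. Then $\phi(x)=\cos\frac{\pi x}2$, and $b(x)=-\frac\pi2\tan\frac{\pi x}2$ is the pursuit strategy of \cite{LS15}. Formula \eqref{e:quad} gives $\alpha_P=-\frac{\pi^2}8+(\frac\pi2+o(1))e^{-P}$.
\end{example}

\begin{example}
Let $D$ be the unit ball, let $f$ be radial, let $q<2$, and reset to the center. By uniqueness, $U$ is radial. If $h=0$, then $\Theta$ is constant and \eqref{e:crit} gives the critical exponent $\frac1{2-q}$. If $h(\xi)=a\xi_1$ with $a\ne0$, however small, then Corollary \ref{c:exp} applies and the exponent is $\frac1{2-q}+\frac{d-1}2$.
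\end{example}

\section{The safe diffusion near the boundary} \label{s:safe}

\subsection{The drift}

The leading term in the next lemma is known, see \cite{PV06} for $q\ge2$ and \cite{BG26} for $q<2$. We need a power rate, so we give a proof for all $q$.

\begin{lem} \label{l:grad}
There is $\gamma\in(0,\min(1,q-1))$ such that, in $\CC$,
\[
\nabla U=\psi'(\rho)\big(\nabla\rho+O(\rho^\gamma)\big),\qquad b=\frac q{2\rho}\nabla\rho+O(\rho^{\gamma-1}),\qquad |\nabla^2U|\le C\rho^{-q}.
\]
If $q<2$, then $U$ is Lipschitz on $\partial D$.
\end{lem}

\noindent{\it Proof.}
For $x\in\CC$ and $t=\rho(x)$, the function $\widetilde U(y):=t^{q-2}(U(x+ty)-U(x))$ has bounded gradient on $\{|y|<\frac12\}$ and solves $\frac12\Delta\widetilde U=H(\nabla\widetilde U)+t^q(f(x+ty)-\alpha_\infty)$. By interior estimates, it is bounded in $C^{2,1/2}(\{|y|\le\frac14\})$, uniformly in $x$. This gives the bound on $\nabla^2U$.

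{\bf Comparison}. If $\varphi$ is $C^2$ up to the boundary and $\F[\varphi]>0$, then $\varphi-U$ has no interior local maximum. It has no local maximum on $\partial D$ either. For $q\ge2$ this holds because $U\to\infty$. For $q<2$, such a maximum would persist with $\varphi$ replaced by $\varphi-\rho+M\rho^2$, and the viscosity inequality would fail for large $M$. Also, since $\frac12>2^{-p}$,
\begin{equation} \label{e:strict}
\F\big[\tfrac12\psi(\rho+\eps)\big]\ge c(\rho+\eps)^{-q}\qquad\text{if }\eps\ge0,\ \rho+\eps<2\rho_0 .
\end{equation}

{\bf Tangential derivatives}. Let $X$ be a smooth vector field with $\|X\|_{C^2}\le1$ and $X\cdot n>0$ on $\partial D$. For small $\eps$, the map $\Phi(x):=x+\eps X(x)$ sends $\overline D$ into $D$. Put $Y:=(1-A\eps)U+\frac{A\eps}2\psi(\rho)$, with $A\eps\le1$. Concavity of $\F$, \eqref{e:strict}, the chain rule, and the bounds on $\nabla U$ and $\nabla^2U$ give
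\[
\F[Y\circ\Phi]\ge(cA-C)\,\eps\,(\rho\circ\Phi)^{-q}>0\quad\text{in }\CC,
\]
for a large constant $A$ independent of $X$. So $Y\circ\Phi-U$ attains its maximum over the collar on $\{\rho=\rho_0\}$, where it is at most $C\eps$. Divide by $\eps$ and let $\eps\to0$. As $|U|\le C(1+|\psi(\rho)|)$, we get $X\cdot\nabla U\le C(1+|\psi(\rho)|)$. By approximation, this also holds when $X\cdot n=0$ on $\partial D$. Hence the component $\nabla_{\rm tan}U$ orthogonal to $\nabla\rho$ satisfies
\begin{equation} \label{e:tan}
|\nabla_{\rm tan}U|\le C(1+|\psi(\rho)|)\le C\rho^{1-q+3\gamma},\qquad\gamma:=\tfrac13\min(q-1,\tfrac12).
\end{equation}
For $q<2$ the middle expression is bounded, which proves the last assertion of the lemma.

{\bf The normal derivative}. For a unit vector $e\perp\nabla\rho(x)$, \eqref{e:tan} gives $\partial_e\widetilde U=O(t^{3\gamma})$. Interpolation with the $C^{2,1/2}$ bound gives $\partial_{ee}\widetilde U(0)=O(t^\gamma)$. Fix $\xi\in\partial D$ and put $y(t):=\partial_nU(\xi+tn)/\psi'(t)$. This function is bounded, and \eqref{e:U} becomes
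\[
-t\,y'(t)=(q-1)(|y|^p-y)+O(t^\gamma),
\]
uniformly in $\xi$. We follow this equation in the time $-\log t\to\infty$. Note that $(|y|^p-y)/(y-1)\ge c$ for $y\ge\frac12$. Take $A$ large and then $t_0$ small. If $y-1>At^\gamma$ for some $t\le t_0$, then $y-1$ grows exponentially afterwards, which is impossible. If $1-y>At^\gamma$ for some $t\le t_0$, then afterwards $y$ decreases whenever $y\ge\frac12$. A bounded solution must converge to a zero of $|y|^p-y$, so in this case $y\to0$. It remains to exclude $y\to0$.

For $q\ge2$, comparison with \eqref{e:strict} gives $U\ge\frac12\psi(\rho)-C$, whereas $y\to0$ would give $U(\xi+tn)=o(\psi(t))$. For $q<2$, $y\to0$ and \eqref{e:tan} would give $U(x)-U(\xi)=o(|x-\xi|^{2-q})$. Consider
\[
\varphi(x):=\tfrac12\psi(\rho(x)+\eps)-a\,r^{-q}|x-\xi|^2,\qquad x\in\overline D,\quad|x-\xi|\le r,\quad 0<\eps<r .
\]
By \eqref{e:strict}, $\F[\varphi]>0$ for a small $a>0$ independent of $r$ and $\eps$. For small $r$ and still smaller $\eps$, the value of $\varphi-U$ at $\xi$ exceeds its values on $\{|x-\xi|=r\}$. This contradicts the comparison step. \hfill$\square$

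\subsection{A Green function with pole on the boundary}

Let $X$ now denote the diffusion with generator $\LL$. By Lemma \ref{l:grad} and $q>1$,
\begin{equation} \label{e:lyap}
\LL(-\log\rho)\le C\ \text{ in }D,\qquad \LL\rho\ge\frac q{4\rho}\ \text{ in }\CC .
\end{equation}
The first inequality shows that $X$ never reaches $\partial D$. The second shows that the mean time to leave $\CC$ is bounded. Together with local ellipticity, this gives Doeblin's condition. Thus $X$ has a unique stationary density $m$, and its law converges to $m$ in total variation at an exponential rate, uniformly in the starting point.

Near the boundary, $\LL$ resembles the Laplacian in the fractional dimension $N:=d+q$, as in Weinstein's axially symmetric potential theory \cite{W53}. Put
\[
A_0:=\int_{\R^{d-1}}(1+|z|^2)^{(2-N)/2}\dd z\qquad(A_0:=1\text{ if }d=1).
\]

\begin{lem} \label{l:green}
The limit $\omega$ in Theorem \ref{t:safe} exists uniformly and is continuous and positive. There are functions $g_\xi\in C^2(D)$, measurable in $\xi\in\partial D$, such that, with $r:=|x-\xi|$ and uniformly in $\xi$,
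\[
\LL g_\xi=\tfrac{q-1}2A_0\,\omega(\xi),\qquad g_\xi=r^{2-N}(1+O(r^\gamma)),\qquad g_\xi\asymp r^{2-N},\qquad|\nabla g_\xi|\le Cg_\xi/\rho .
\]
\end{lem}

\noindent{\it Proof.}
{\bf Construction}. We have $(x-\xi)\cdot\nabla\rho=\rho+O(r^2)$, and $\rho\le r$ in $\CC$. So Lemma \ref{l:grad} gives, for each $a\in\R$,
\[
\LL r^a=\tfrac12a(a+N-2)\,r^{a-2}+O(r^{a-1+\gamma}/\rho)\quad\text{in }\CC .
\]
Now take $a:=2-N+\gamma<0$ and $Q:=r^{a-1}/\rho$. Then
\[
|\LL r^{2-N}|\le CQ,\qquad\LL r^a\le-cr^{a-2}+Cr^\gamma Q,\qquad\LL(\rho r^{a-1})\ge\tfrac q4Q-Cr^{a-2}.
\]
For a small $\eps$ and a large $A$, the function $\Lambda:=r^a-\eps\rho r^{a-1}+A(\rho_0-\rho)$ therefore satisfies $0\le\Lambda\le Cr^a$ and $\LL\Lambda\le-cQ$ in $\CC$. Its last term, by \eqref{e:lyap}, handles the region where $r$ is not small. With $\tau_\CC$ the exit time from $\CC$, Dynkin's formula shows that
\[
g_1(x):=\mathbb E_x\int_0^{\tau_\CC}(\LL r^{2-N})(X(t))\dd t
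\]
satisfies $|g_1|\le Cr^a$. The drift $b$ is locally H\"older, so $\LL(r^{2-N}+g_1)=0$ classically in $\CC$.

Let $\vartheta$ be a smooth cutoff equal to $1$ on $\{\rho\le\rho_0/4\}$ and to $0$ on $\{\rho\ge\rho_0/2\}$. The function $F:=\LL(\vartheta\,(r^{2-N}+g_1))$ is H\"older, compactly supported, and bounded uniformly in $\xi$. Put
\[
k(\xi):=\int_DFm\dd x,\qquad g_2(x):=\int_0^\infty\big(\mathbb E_xF(X(t))-k(\xi)\big)\dd t .
\]
Both are uniformly bounded, and $\LL g_2=k(\xi)-F$. For a large constant $A'$, the function $g_\xi:=\vartheta\,(r^{2-N}+g_1)+g_2+A'$ satisfies $\LL g_\xi=k(\xi)$ and the two stated size estimates. The gradient bound follows from interior estimates.

We have $k(\xi)>0$. Otherwise $g_\xi(X)$ would be a positive supermartingale, and recurrence would force $g_\xi$ to be constant.

{\bf Identification of $k$}. Take $\Phi\in C^2(\R)$ with $\Phi'=1$ on $(-\infty,1]$, $\Phi''<0$ on $(1,2)$, and $\Phi'=0$ on $[2,\infty)$. Apply It\^o's formula to the bounded function $\Phi(t^{N-2}g_\xi)$ of the stationary process, using localization and monotone convergence. With $g^t(y):=t^{N-2}g_\xi(\xi+ty)$ and $m^t(y):=t^{-q}m(\xi+ty)$, the result is
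\begin{equation} \label{e:flux}
\frac12\int|\Phi''(g^t)|\,|\nabla g^t|^2\,m^t\dd y=k(\xi)\int_D\Phi'(t^{N-2}g_\xi)\,m\dd x=k(\xi)+o(1),
\end{equation}
uniformly in $\xi$ as $t\to0$. Choose coordinates in which $n(\xi)$ is the last basis vector. By interior estimates, $g^t\to|y|^{2-N}$ in $C^1_{\rm loc}(\{y_d>0\})$. So \eqref{e:flux} bounds the integral of $m^t$ over a fixed small ball centered on the normal. Harnack's inequality for $\frac12\Delta m-\operatorname{div}(bm)=0$ then gives $m\le C\rho^q$.

Take any $\xi_j\in\partial D$ and $t_j\to0$. Along a subsequence, $m^{t_j}\to y_d^q\,w(y)$ locally uniformly, where $w$ is bounded and $\Delta w+(q/y_d)\partial_dw=0$. Thus $w$ is harmonic for a $(d-1)$-dimensional Brownian motion paired with an independent Bessel process of dimension $q+1>2$. Any two copies of this process meet under reflection coupling of the coordinates, so $w$ is constant.

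The integrand on the left of \eqref{e:flux} is supported in $\{|y|\asymp1\}$. It is at most a constant times the rescaled distance to the boundary raised to the power $q-2>-1$. Hence we may pass to the limit. With $\Sigma_+$ the upper unit hemisphere, we obtain
\[
\lim_jk(\xi_j)=w\,\frac{N-2}2\int_{\Sigma_+}y_d^q=w\,\frac{q-1}2\int_{\Sigma_+}y_d^{q-2}=w\,\frac{q-1}2A_0 .
\]
Therefore $t^{-q}m(\xi+tn)\to2k(\xi)/((q-1)A_0)$ uniformly in $\xi$. This limit is positive, and it is continuous as a uniform limit of continuous functions. \hfill$\square$

\section{Verification and barriers} \label{s:bar}

\subsection{A pathwise verification lemma}

The next lemma adapts the verification argument of \cite{N26}. Differential inequalities for locally Lipschitz functions are understood in the sense of distributions.

\begin{lem} \label{l:ver}
Let $G\in\R$, and let $\Pi$ be bounded and Borel.

(i) Let $v$ be Lipschitz on $\overline D$ and $C^2$ up to the boundary near $\partial D$. If $\F[v]\ge-G$ and $\sup(\B v-\Pi)<0$, then $\alpha(\Pi)\le\alpha_\infty+G$.

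(ii) Let $v\in C(\overline D)$ be locally Lipschitz in $D$, and let $\beta$ be a locally bounded Borel vector field in $D$, with $|\nabla v|^2\le C(1+|\beta|^q)$ and
\begin{equation} \label{e:beta}
\tfrac12\Delta v+\beta\cdot\nabla v+\tfrac1q|\beta|^q-f+\alpha_\infty\le-G .
\end{equation}
Suppose that each $\xi\in\partial D$ either satisfies $\B v(\xi)\ge\Pi(\xi)$ or has a neighborhood in which $\beta=b$. Then $\beta$ defines an admissible stationary Markov control with $J^-\ge\alpha_\infty+G$ a.s.
\end{lem}

If $v$ is Lipschitz on $\overline D$ and $\F[v]\le-G$, then \eqref{e:beta} holds with the bounded field $\beta=-|\nabla v|^{p-2}\nabla v$.

\medskip\noindent{\it Proof.}
(i) Mollify $v$ away from the boundary, and patch with $v$ in the region where it is $C^2$. By Jensen's inequality, the hypotheses survive with an arbitrarily small increase of $G$. So we may assume $v\in C^2(\overline D)$. Since $u\cdot\nabla v+|u|^q/q\ge-H(\nabla v)$, It\^o's formula gives
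\begin{equation} \label{e:ito}
R_T\le(\alpha_\infty+G)T+v(Z(T))-v(Z(0))-M(T)-\sum_{k\le n_T}Y_k+\sum_{k\le n_T}(\B v-\Pi)(E_k),
\end{equation}
where $M(T):=\int_0^T\nabla v(Z)\cdot\mathrm dW$ and $Y_k:=v(Z(T_k))-\nu_{E_k}v$. Almost surely, $M(T)=o(T)$. The $Y_k$ are bounded martingale differences, so $\sum_{k\le j}Y_k=o(j)$. As $\sup(\B v-\Pi)<0$, the last two terms in \eqref{e:ito} are together bounded above in $T$. This proves (i).

(ii) By Girsanov's theorem, the diffusion with drift $\beta$ exists until the time $T_1$ at which it has left every compact subset of $D$, and its marginals are absolutely continuous. Mollification and \eqref{e:beta} therefore give the It\^o inequality
\[
\mathrm dv(Z)\le\big(f(Z)-\tfrac1q|u|^q-\alpha_\infty-G\big)\dd t+\mathrm dM,\qquad t<T_1 .
\]
As $v$ is bounded, localization yields $\mathbb E\int_0^{T_1\wedge T}|u|^q\dd t<\infty$. In particular, $E_1=Z(T_1-)$ exists when $T_1<\infty$.

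If $\beta=b$ near $E_1$, then $u=b(Z)$ on $[t,T_1)$ for some rational $t<T_1$. This has probability zero by the first inequality in \eqref{e:lyap}. Thus $\B v(E_1)\ge\Pi(E_1)$. The same applies to each later cycle. These cycles start in $K$, near which $\beta$ is bounded. So each lasts at least a fixed positive time with conditional probability at least $\frac12$, and $n_T=O(T)$ a.s.

Now \eqref{e:ito} holds with the inequality reversed, which gives $R_T\ge(\alpha_\infty+G)T-M(T)-o(T)$. It follows that
\[
[M](T)\le C\int_0^T(1+|u|^q)\dd t\le O(T)+C|M(T)| .
\]
Since $M(T)=o([M](T))+O(1)$ a.s., we get $[M](T)=O(T)$ and $M(T)=o(T)$. \hfill$\square$

\subsection{Barriers for a given depth}

Consider a family of pairs $(\delta,\ell)$, where $0<\ell\le1$ and $\delta\in C^2(\partial D)$ is positive. Write $\bar\delta:=\max\delta$. We call the family {\it regular} if $\bar\delta/\ell\to0$ along it and, with a common constant $C$,
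\begin{equation} \label{e:reg}
\ell|\nabla\delta|+\ell^2|\nabla^2\delta|\le C\delta,\qquad
\int_{\partial D}(\ell+|\xi-\xi'|)^{2-N}\delta(\xi')\dd S(\xi')\le C\ell^{1-q}\delta(\xi).
\end{equation}
The second bound implies that, uniformly in $\xi$,
\begin{equation} \label{e:small}
I(\delta)\le C\ell^{1-q}\delta(\xi)=o\big(\delta(\xi)^{2-q}\big).
\end{equation}
The penalty that corresponds to the depth $\delta$ is
\[
\Pi^\delta(\xi):=U\big(\xi+\delta(\xi)n(\xi)\big)-\nu_\xi U .
\]

\begin{lem} \label{l:bar}
Fix a regular family and $\eta\in(0,\frac1{10})$, and write $I:=I(\delta)$. Far enough along the family, there are Lipschitz functions $v^\pm$ on $\overline D$, which are $C^2$ up to the boundary near $\partial D$, such that
\begin{gather}
\F[v^+]\ge-(1+3\eta)I,\qquad\F[v^-]\le-(1-3\eta)I, \label{e:b1}\\
v^+(\xi)\le U(\xi+\delta n)\le v^-(\xi)\ \text{ on }\partial D,\qquad|v^\pm-U|\le CI\ \text{ in }D\setminus\CC, \label{e:b2}\\
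\sup(\B v^+-\Pi^\delta)<0,\qquad\B v^-\ge\Pi^\delta. \label{e:b3}
\end{gather}
\end{lem}

\noindent{\it Proof.}
Let $\sigma=\pm1$ and $s:=(\bar\delta\ell)^{1/2}$, so that $\bar\delta/s=s/\ell\to0$. Extend $\delta$ to $\CC$ as a constant along each normal. We build one barrier on $\{\rho\le2s\}$ and another on $\{\rho\ge s\}$, and then glue them. All $o(1)$ terms are uniform in space.

{\bf The inner barrier}. On $\{\rho\le2s\}$, put
\[
w:=\rho+(1+\sigma\eta)\delta,\qquad U_1(x):=U\big(x+(1+\sigma\eta)\delta\,\nabla\rho\big),\qquad z:=\delta\,(w/s)^\gamma|\psi'(w)|,
\]
and $v_{\rm in}:=U_1-\sigma\eta z$. The shifted point lies at distance $w$ from $\partial D$. The shift has first derivatives $O(\delta/\ell)$ and second derivatives $O(\delta/\ell^2)$. Since $w=o(\ell)$, Lemma \ref{l:grad} gives
\[
\nabla U_1=\psi'(w)(\nabla\rho+o(1)),\qquad\F[U_1]=O(\delta\ell^{-1}w^{-q})=o(z/w^2).
\]
The last step uses $w^{1-\gamma}s^\gamma/\ell\le Cs/\ell$. By \eqref{e:reg},
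\[
\nabla z=(1-q+\gamma)\frac zw(\nabla\rho+o(1)),\qquad\Delta z=\big((1-q+\gamma)(\gamma-q)+o(1)\big)\frac z{w^2}.
\]
As $w\ge\delta/2$, we have $|\nabla z|/|\nabla U_1|\le C(\delta/s)^\gamma\to0$. So $\nabla H=-\frac q{2w}(\nabla\rho+o(1))$ on the segment from $\nabla U_1$ to $\nabla v_{\rm in}$, and
\[
\F[v_{\rm in}]=\sigma\eta\Big(\frac{\gamma(q-1-\gamma)}2+o(1)\Big)\frac z{w^2}.
\]
Moreover $z/w^2\ge c\,\delta s^{-1-q}$, which is much larger than $I$ by \eqref{e:small}. Thus $v_{\rm in}$ satisfies the inequality in \eqref{e:b1} with sign $\sigma$. On the overlap $\{s\le\rho\le2s\}$,
\begin{equation} \label{e:in}
U-v_{\rm in}=\delta\,|\psi'(\rho)|\,\big(1+\sigma\eta\,(1+(\rho/s)^\gamma)+o(1)\big).
\end{equation}

{\bf The single-layer potential}. Define
\[
\chi(x):=\frac{c_q}{A_0}\int_{\partial D}g_\xi(x)\,\delta(\xi)\dd S(\xi).
\]
By Lemma \ref{l:green},
\[
\LL\chi=I,\qquad0<\chi\le C\bar\delta\rho^{1-q},\qquad|\nabla\chi|\le C\chi/\rho,\qquad\chi\le CI\ \text{ in }D\setminus\CC .
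\]
We claim that
\begin{equation} \label{e:chi}
\chi=(1+o(1))\,\delta\,|\psi'(\rho)|\qquad\text{on }\{s\le\rho\le2s\}.
\end{equation}
Let $x=\xi_0+\rho n(\xi_0)$, and split the integral at $|\xi-\xi_0|=(s\ell)^{1/2}$ and at $|\xi-\xi_0|=c\ell$. In the nearest part, $\delta(\xi)=(1+o(1))\delta(\xi_0)$, $g_\xi=(1+o(1))r^{2-N}$, and the boundary is asymptotically flat. This part contributes $(1+o(1))A_0\delta(\xi_0)\rho^{1-q}$ to the integral. By \eqref{e:reg}, the other two parts contribute at most $C\delta(\xi_0)(s\ell)^{(1-q)/2}$ and $C\delta(\xi_0)\ell^{1-q}$. Both are negligible, which proves \eqref{e:chi}.

{\bf The outer barrier}. For $\zeta\in C^2$,
\[
\F[U-\zeta]=-\LL\zeta-\mathcal R,\qquad\mathcal R:=H(\nabla U-\nabla\zeta)-H(\nabla U)+\nabla H(\nabla U)\cdot\nabla\zeta\ge0 .
\]
Fix $\lambda$ with $2<\lambda<1+2^\gamma<3$. For $\sigma=-1$, put $v_{\rm out}:=U-(1-\lambda\eta)\chi$. It satisfies \eqref{e:b1} because $\mathcal R\ge0$.

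For $\sigma=1$, the remainder has to be absorbed. Put $\theta:=\min(1,p-1)$, $\chi_*:=\sup_{\rho\ge s}\chi\le C\bar\delta s^{1-q}$, and
\[
\Psi(t):=t\big(1-(\bar\delta/s)^{1/2}(t/\chi_*)^\theta\big),\qquad\zeta:=(1+\lambda\eta)\Psi(\chi),\qquad v_{\rm out}:=U-\zeta .
\]
On $\{\rho\ge s\}$, we have $\Psi(\chi)=(1+o(1))\chi$, $0\le\Psi'(\chi)\le1$, and
\begin{equation} \label{e:zeta}
\LL\zeta\le(1+\lambda\eta)I-c\,(\bar\delta/s)^{1/2}\chi_*^{-\theta}\chi^{\theta-1}|\nabla\chi|^2 .
\end{equation}
In $\CC\cap\{\rho\ge s\}$, $|\nabla\zeta|\le C\bar\delta\rho^{-q}=o(|\nabla U|)$. Hence $\mathcal R\le C|\nabla U|^{p-2}|\nabla\chi|^2\le C\rho^{q-2}|\nabla\chi|^2$ there. Since $\theta(q-1)\le1$,
\[
\rho^{q-2}\chi^{1-\theta}\chi_*^\theta\le C\bar\delta\,\rho^{\theta(q-1)-1}s^{-\theta(q-1)}\le C\bar\delta/s .
\]
So the last term of \eqref{e:zeta} absorbs $\mathcal R$ in the collar. In $D\setminus\CC$, we have $\mathcal R\le C|\nabla\zeta|^{1+\theta}\le CI^{1+\theta}=o(I)$. Therefore $\F[v_{\rm out}]\ge-(1+3\eta)I$.

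{\bf Gluing}. By \eqref{e:in}, \eqref{e:chi} and the choice of $\lambda$, the function $\sigma(v_{\rm in}-v_{\rm out})$ is positive on $\{\rho=s\}$ and negative on $\{\rho=2s\}$. Define $v^\pm$ as $v_{\rm in}$ on $\{\rho\le s\}$ and as $v_{\rm out}$ on $\{\rho\ge2s\}$. In between, take their maximum if $\sigma=1$ and their minimum if $\sigma=-1$. Kato's inequality gives \eqref{e:b1}.

The interior bound in \eqref{e:b2} follows from $\chi\le CI$. On $\partial D$, Lemma \ref{l:grad} gives
\[
\pm\big(U(\xi+\delta n)-v^\pm(\xi)\big)\ge c\,\eta\,\delta(\xi)^{2-q}.
\]
This completes \eqref{e:b2}. Since $|\nu_\xi v^\pm-\nu_\xi U|\le CI$, it also gives \eqref{e:b3}, by \eqref{e:small}. \hfill$\square$

\section{Proofs of the main results} \label{s:proofs}

For a fixed smooth positive function $g$ on $\partial D$, the family $(tg,1)$, $t\to0$, is regular. We use this in the next three proofs.

\subsection{Proof of Theorem \ref{t:safe}}

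Safety and the assertions about $m$ were proved in Section \ref{s:safe}. By \eqref{e:U}, $\LL U=f-\frac1q|b|^q-\alpha_\infty$, which is $m$-integrable because $m\le C\rho^q$. Let $\vartheta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $\int\LL(\vartheta(\rho/t)U)\,m\dd x=0$. The terms containing derivatives of $\vartheta$ contribute at most $Ct^{q-1}(1+|\psi(t)|)+Ct$, which tends to $0$. Hence $\int(f-\frac1q|b|^q)\,m\dd x=\alpha_\infty$, and the ergodic theorem gives $J^\pm=\alpha_\infty$ a.s.

A safe control pays no penalties. So Lemmas \ref{l:ver}(i) and \ref{l:bar}, with constant $\delta\to0$, show that it satisfies $J^+\le\alpha_\infty$ a.s.

\subsection{Proof of Theorem \ref{t:had}}

Let $U_t$ be the function of Theorem \ref{t:LL} for $D_t$. By Theorem \ref{t:safe}, $\alpha_\infty\le\alpha_\infty(D_t)\le\sup_{D_t}f$. The domains $D_t$ are uniformly smooth, so the constants in Lemma \ref{l:grad} are uniform for small $t$. Take $v^\pm$ from Lemma \ref{l:bar} with $\delta=tg$. On $\partial D$,
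\[
\partial_nU_t=(1+o(1))\psi'(tg),\qquad\partial_nv^\pm=(1+o(1))\psi'((1\pm\eta)tg).
\]
Thus $v^+-U_t$ attains its maximum over $\overline D$ inside $D$, and $v^--U_t$ attains its minimum inside $D$. At these points, compare $U_t$ with the smooth branch of $v^\pm$ that is active there. Since $\F[U_t]=\alpha_\infty-\alpha_\infty(D_t)$, we obtain
\[
(1-3\eta)\,tI(g)\le\alpha_\infty(D_t)-\alpha_\infty\le(1+3\eta)\,tI(g)
\]
for small $t$. As $\eta$ is arbitrary, the theorem follows.

\subsection{Proof of Theorem \ref{t:large}}

We have $\delta_P=t_P\,g$, where $t_P\to0$ and $g$ is a fixed positive continuous function. For $q=2$ this uses Hopf's lemma. Fix $\eta$, and choose smooth $g_\pm$ with $\eta\le\pm(g_\pm/g-1)\le2\eta$. Put $\delta_\pm:=t_Pg_\pm$. Uniformly on $\partial D$,
\[
\Pi^{\delta_\pm}=(1+o(1))\psi(\delta_\pm)\quad(q>2),\qquad
\Pi^{\delta_\pm}=-\log(\delta_\pm\,\partial_n\phi)+\nu_\xi\log\phi+o(1)\quad(q=2).
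\]
With $\delta_P$ in place of $\delta_\pm$ and without the error terms, the right-hand sides equal $\Pi_P$. Therefore $\Pi^{\delta_+}\le\Pi_P\le\Pi^{\delta_-}$ for large $P$.

Lemmas \ref{l:ver} and \ref{l:bar} now give $\alpha_P\le\alpha_\infty+(1+3\eta)I(\delta_+)$. They also give a stationary Markov control with $J^-(u,\Pi_P)\ge\alpha_\infty+(1-3\eta)I(\delta_-)$ a.s. It remains to let $\eta\to0$ sufficiently slowly as $P\to\infty$.

\subsection{Proof of Theorem \ref{t:crit} and Corollary \ref{c:exp}}

Here $\delta_P$ may vanish on most of the boundary, so Lemma \ref{l:bar} does not apply to it directly. By Lemma \ref{l:grad} and Condition \ref{cond}, $\Theta$ is Lipschitz. Recall that $\mu=\frac1{2-q}>1$.

{\bf Smoothing}. Fix $\tau\in(0,1)$, let $P'$ be $P+\tau\eps$ or $P-\tau\eps$, and choose $\ell$ with $\eps^\mu\ll\ell\ll\eps$ as $\eps\to0$. Put
\begin{equation} \label{e:smooth}
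\delta(\xi):=\frac{\ell^{q-1}}{A_0}\int_{\partial D}(\ell^2+|\xi-\xi'|^2)^{(2-N)/2}\,\delta_{P'}(\xi')\dd S(\xi').
\end{equation}
The pairs $(\delta,\ell)$ form a regular family. Indeed, $\bar\delta\le C\eps^\mu$, and the first bound in \eqref{e:reg} holds for the kernel itself. The second follows from
\[
\int_{\partial D}(\ell+|\xi-\xi'|)^{2-N}(\ell+|\xi'-\xi''|)^{2-N}\dd S(\xi')\le C\ell^{1-q}(\ell+|\xi-\xi''|)^{2-N},
\]
which holds because $N-2=(d-1)+(q-1)$ and one of the two distances is at least $|\xi-\xi''|/2$.

The kernel in \eqref{e:smooth} is an approximate identity at scale $\ell$. Since $\omega$ is continuous and positive, $I(\delta)=(1+o(1))I(\delta_{P'})$. The function $\eps^{-\mu}\delta_{P'}$ is bounded and has Lipschitz constant $O(1/\eps)$, so $\delta=\delta_{P'}+o(\eps^\mu)$ uniformly. Lemma \ref{l:grad} gives $U(\xi+\delta n)=U(\xi)-(1+o(1))|\psi(\delta)|$, and $|\psi(\delta_{P'})|=(\Theta-P')_+$ by definition. Hence
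\begin{equation} \label{e:Pi}
\Pi^\delta=h+\min(\Theta,P')+o(\eps).
\end{equation}

{\bf The upper bound}. Take $P'=P-\tau\eps$. By \eqref{e:Pi}, $\Pi^\delta\le\Pi_P$ for small $\eps$. Lemmas \ref{l:ver}(i) and \ref{l:bar} give
\begin{equation} \label{e:up}
\alpha_P-\alpha_\infty\le(1+o(1))\,I(\delta_{P-\tau\eps}).
\end{equation}

{\bf The lower bound}. Take $P'=P+\tau\eps$, and write $I:=I(\delta_{P'})$. The control associated with $v^-$ may fail anywhere on the boundary, which is too expensive. We remove the unwanted failures by combining two barriers.

Let $\delta_1,\delta_2$ be given by \eqref{e:smooth} with scales $\eps^\mu\ll\ell_1\ll\ell_2\ll\eps$. Take $v^-$ for $\delta_1$ and $v^+$ for $\delta_2$ from Lemma \ref{l:bar}, and put $v:=2v^--v^+$. Since $v^-=\frac12(v+v^+)$ and $\F$ is concave,
\[
\F[v]\le2\F[v^-]-\F[v^+]\le-(1-10\eta)I .
\]
On $\Sigma:=\{\Theta>P+\tau\eps/2\}$, relations \eqref{e:b3} and \eqref{e:Pi} give
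\begin{equation} \label{e:onS}
\B v\ge2\Pi^{\delta_1}-\Pi^{\delta_2}=h+\min(\Theta,P')+o(\eps)\ge\Pi_P .
\end{equation}
Points of $\partial D\setminus\Sigma$ lie at distance at least $c\tau\eps\gg\ell_2$ from the support of $\delta_{P'}$. At such points, $\delta_1/\delta_2\le C(\ell_1/\ell_2)^{q-1}\to0$. So \eqref{e:b2} gives $v-U\ge(1-o(1))|\psi(\delta_2)|$ there, and by \eqref{e:small},
\begin{equation} \label{e:offS}
(v-U)/I\to+\infty\quad\text{uniformly on }\partial D\setminus\Sigma .
\end{equation}

In $\overline\CC$, put $v_0:=U+AI\,(2-\rho/\rho_0)$. By \eqref{e:b2} and \eqref{e:lyap}, we can fix $A$ so large that $v_0>v$ on $\{\rho=\rho_0\}$ and
\[
\LL v_0+\tfrac1q|b|^q-f+\alpha_\infty=-AI\,\LL\rho/\rho_0\le-I\quad\text{in }\CC .
\]
Define $\hat v:=\min(v,v_0)$ in $\overline\CC$ and $\hat v:=v$ elsewhere. Let $\beta:=b$ on $\{v_0<v\}$ and $\beta:=-|\nabla v|^{p-2}\nabla v$ elsewhere. By Kato's inequality, the pair $(\hat v,\beta)$ satisfies \eqref{e:beta} with $G=(1-10\eta)I$. Also $|\nabla\hat v|\le C+|\beta|^{q-1}$ and $2(q-1)<q$, so $|\nabla\hat v|^2\le C(1+|\beta|^q)$.

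Let $\xi\in\partial D$. If $v_0(\xi)<v(\xi)$, then $\beta=b$ near $\xi$. Otherwise $\xi\in\Sigma$ by \eqref{e:offS}. In that case $\hat v(\xi)=v(\xi)$, and $\hat v=v$ on $K$, so $\B\hat v(\xi)\ge\Pi_P(\xi)$ by \eqref{e:onS}. Thus Lemma \ref{l:ver}(ii) applies. As $\eta$ is arbitrary, we obtain stationary Markov controls with
\begin{equation} \label{e:low}
J^-(u,\Pi_P)\ge\alpha_\infty+(1-o(1))\,I(\delta_{P+\tau\eps})\quad\text{a.s.}
\end{equation}

{\bf Conclusion}. The function $\mathcal I(\eps):=I(\delta_{P_c-\eps})$ is convex, vanishes at $0$, and is positive for $\eps>0$. So $\mathcal I(a\eps)\ge a\,\mathcal I(\eps)$ for $a\ge1$. Applying \eqref{e:up} and \eqref{e:low} with $\tau/2$ in place of $\tau$ therefore gives \eqref{e:crit} and the assertion about stationary Markov controls.

By monotonicity, $\alpha_P>\alpha_\infty$ for all $P<P_c$. For $P\ge P_c$, monotonicity and \eqref{e:up} give $\alpha_P\le\alpha_\infty$, and the control $b$ attains this value. This proves Theorem \ref{t:crit}.

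Corollary \ref{c:exp} follows from \eqref{e:crit}, the continuity of $\omega$, and the identity
\[
\int_{\R^{d-1}}\big(\eps-\tfrac12Az\cdot z\big)_+^\mu\dd z=\frac{(2\pi)^{(d-1)/2}\,\Gamma(\mu+1)}{\Gamma(\kappa+1)\sqrt{\det A}}\;\eps^\kappa .
\]

\subsection{Proof of Theorem \ref{t:fail}}

For any bounded Borel penalty $\Pi'$, we have $R_T(u_P,\Pi_P)-R_T(u_P,\Pi')=\sum_{k\le n_T}(\Pi'-\Pi_P)(E_k)$. Hence, almost surely,
\begin{equation} \label{e:pert}
\liminf_{T\to\infty}\frac1T\sum_{k\le n_T}(\Pi'-\Pi_P)(E_k)\ge\alpha_P-\alpha(\Pi')-o(\alpha_P-\alpha_\infty).
\end{equation}
Let $q\ge2$. For a small $t\ne0$, let $\Pi'$ be the penalty of level $P$ with $h$ replaced by $h+tg$. Then $\Pi'-\Pi_P=t\,a_P\,g$, where $a_P:=P$ if $q>2$ and $a_P:=1$ if $q=2$. The new depth is $\delta_P(1+tg/h)^{-1/(q-2)}$ or $\delta_Pe^{-tg}$, respectively. By Theorem \ref{t:large} and Taylor's formula, the right-hand side of \eqref{e:pert} equals
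\[
t\,a_P\,\frac{q-1}2\int_{\partial D}g\,\delta_P^{\,q-1}\omega\dd S+\big(O(t^2)+o(1)\big)I(\delta_P).
\]
Moreover, $I(\delta_P)\asymp a_P\max\delta_P^{\,q-1}$. Use both signs of $t$, divide by $|t|\,a_P$, and let first $P\to\infty$ and then $t\to0$. This proves the first assertion.

For the second, take $\Pi':=\Pi_{P+t\eps}$ with $\eps=P_c-P$. The sum in \eqref{e:pert} equals $t\eps\,n_T$. By Corollary \ref{c:exp}, the right-hand side equals $C_*\eps^\kappa(1-(1-t)^\kappa+o(1))$. We conclude in the same way.

\end{document}
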